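\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\ScD}{\mathrm{Sc}_{\mathbf{D}}}
\newcommand{\ScC}{\mathrm{Sc}_{\mathbf{C}}}
\newcommand{\profile}{\mathcal{P}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}

\title{Dodgson's Rule\\ Four Agents and Arbitrary Absurdity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replacing every agent by $k$ clones can change the Dodgson winner. We determine
which sequences $W_1,W_2,\ldots$ of winner sets can arise in this way, when extra
alternatives that never win are allowed. For the traditional rule they are exactly
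the eventually periodic sequences of non-empty sets. For the variant in which
pairwise ties suffice there is exactly one more condition: for some $Q$, the winners
at every multiple of $Q$ are the alternatives that win infinitely often. Four agents
are enough to produce every possible sequence. For both rules, deciding whether
cloning ever changes the winners is $\Sigma_2^p$-complete, even with four agents,
where the winners themselves can be found in polynomial time. With four agents and
$m$ alternatives, the worst-case number of clones needed to see a change is
$2^{\Theta(m)}$. With three or fewer agents, cloning can change the winners only if
tripling does.
\end{abstract}

\section{Introduction}

Dodgson's rule is not homogeneous: an electorate and a scaled-up copy of it may elect
different alternatives. \citet{fish77} and \citet{brandt09} give examples, and
\citet{Yo77} calls such behaviour an ``absurdity''. Most work on this defect has
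aimed to remove it. Fishburn proposed a homogeneous version of the rule, which
\citet{rospvo03} showed to be computable in polynomial time. \citet{ckkp14} study
homogeneous approximations, and \citet{kmvs26} study bribery in the limit of
infinitely many clones. \citet{Da08} calls Fishburn's rule Dodgson Clone (DC) and
defines it through the $k$-Dodgson scores, which are the normalised scores after each
agent is replaced by $k$ clones. He shows that the DC and Dodgson scores differ by an
amount that depends only on the number of alternatives. Hence only DC winners can win
when $k$ is large.

These results describe the limit. We ask what happens on the way to it. Let $W_k$ be
the set of alternatives with the lowest $k$-Dodgson score. Which sequences
$W_1,W_2,\ldots$ are possible? Can we tell whether a given election is absurd, in the
sense that its sequence is not constant? We know of no earlier work on either
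question.

We answer both, for the traditional rule and for the variant used by \citet{Da08}, in
which an alternative need only tie its rivals. Under the traditional rule anything
eventually periodic can happen, provided that we may add alternatives that never win.
Under the variant there is exactly one further restriction (Theorem~\ref{thm:char}).
For instance, two alternatives can take turns as the unique winner forever under the
traditional rule, but not under the variant. Every possible sequence is produced by a
profile with four agents. Four cannot be replaced by three, as with three agents the
eventual period divides~$4$ (Theorem~\ref{thm:three}).

Finding the Dodgson winner is NP-hard \citep{batotr89}, and complete for parallel
access to NP \citep{hehero97}. It takes only polynomial time when the number of agents
is fixed \citep{batotr89}, even if the agents are weighted \citep{FiHe19}. We show
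that recognising an absurd election is $\Sigma_2^p$-complete with four agents
(Theorem~\ref{thm:hard}), and polynomial with three. Problems about Dodgson's rule
were already known to reach $\Sigma_2^p$: \citet{fhhn19} proved this for control by
adding or deleting alternatives. There a chair chooses a subset of the alternatives,
whereas here the only thing chosen is the number $k$. That number may have to be
exponentially large (Theorem~\ref{thm:late}). Our reduction also shows that the winner
problem is NP-hard when the profile contains only four distinct votes.

Eventual periodicity is an instance of a general property of integer programmes that
goes back to \citet{go65}; we give a short proof with the bounds that we need. The main
work is in the converse direction. We show that four votes can simulate systems of
constraints $x_i+x_j\geq x_l$ on a decreasing chain of integers, for all $k$ at once.
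This is in the spirit of the theorem of \citet{DeOn06} that three-way transportation
programmes can represent all integer programmes, although we do not use their
construction.

\section{Preliminaries}

A profile $\profile$ consists of $n\geq1$ linear orders (votes) on $m$ alternatives,
one for each agent. We write $\profile^k$ for the profile in which each vote is
replaced by $k$ copies. We write $[\,\cdot\,]$ for $1$ if the enclosed statement is true
and $0$ otherwise.

We treat two versions of the rule together, using a parameter $\eta\in\{0,1\}$. The
\textbf{Dodgson score} $\ScD[\profile](a)$ is the least number of swaps of
neighbouring alternatives after which $a$ has a majority margin of at least $\eta$
over every other alternative. The winners are the alternatives of lowest score. Thus
$\eta=1$ is the traditional rule, and $\eta=0$ is the Condorcet-tie version. Results
hold for both values of $\eta$ unless we say otherwise.

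\begin{defn}
The \textbf{clone sequence} of $\profile$ is $W_1,W_2,\ldots$, where $W_k$ is the set
of winners of $\profile^k$. The profile is \textbf{absurd} if its clone sequence is
not constant. For any sequence of sets, $W_\infty$ denotes the set of elements that
belong to infinitely many $W_k$.
\end{defn}

It suffices to use swaps that move $a$ upwards, so the score is the value of an Integer
Linear Programme (ILP) \citep{batotr89}. We use the cumulative form of this ILP, as in
\citet{Da08}. Fix $a$, and let $c(b)$ be the number of votes of $\profile$ that rank
$b$ above $a$. If vote $t$ ranks $b$ above $a$, let $y_t(b)$ be the number of copies of
that vote in which $a$ \textbf{passes} $b$. Put $p(b)=\sum_t y_t(b)$. Then
$\ScD[\profile^k](a)$ is the minimum of $\sum_b p(b)$ over integers $y$ such that
\begin{align}
&k\geq y_t(b_1)\geq y_t(b_2)\geq\cdots\geq0 &&\text{for each vote }t,\label{eq:chain}\\
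&2p(b)\geq(2c(b)-n)k+\eta &&\text{for each }b\neq a,\label{eq:demand}
\end{align}
where $b_1,b_2,\ldots$ are the alternatives above $a$ in vote $t$, listed upwards. The
\textbf{DC score} $\ScC(a)$ is the optimum over rational $y$ when $k=1$ and $\eta=0$
\citep{rospvo03}.

\section{Dodgson Linear Programmes under Cloning}

We use the following fact \citep[Theorem 17.1]{sch86}. Suppose that a system
$Ax\leq b$ with integer coefficients and $d$ variables has an integer solution, and
that all subdeterminants of $[A\ b]$ have absolute value at most $\Delta$. Then it has
an integer solution with entries of absolute value at most $(d+1)\Delta$.

\begin{lem}\label{lem:periodic}
Let $r_a(k)=\ScD[\profile^k](a)-k\ScC(a)$. There are positive integers
$q_a,T_a\leq2^{\bigO(nm)}$ such that $q_a\ScC(a)$ is an integer and:
\begin{enumerate}
\item $0\leq r_a(k)\leq q_anm$ for all $k$;
\item $r_a(k+q_a)=r_a(k)$ for all $k\geq T_a$;
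\item if $\eta=0$, then $r_a(k)=0$ whenever $q_a$ divides $k$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $y^*$ be an optimal vertex of the programme for $\ScC(a)$. There are fewer than
$nm$ variables, and each occurs in three constraints, with coefficients $1$, $1$ and
$2$ up to sign. By Cramer's rule and Hadamard's inequality, $qy^*$ is integral for some
positive integer $q=q_a\leq6^{nm/2}$.

Dividing a solution for $k$ by $k$ gives a solution of the DC programme, so
$r_a(k)\geq0$. Adding $qy^*$ to a solution for $k$ gives a solution for $k+q$, so
$r_a(k+q)\leq r_a(k)$. For $k\leq q$ the score is at most $qnm$. This proves the first
claim. The third holds because $ky^*$ is then an integer solution.

Fix $1\leq k_0\leq q$. The sequence $r_a(k_0+jq)$, $j\geq0$, is non-negative and falls
in integer steps, so it has a final value $\rho$. Consider the system in the unknowns
$(y,j)$ made up of \eqref{eq:chain} and \eqref{eq:demand} for $k=k_0+jq$, together with
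\[
j\geq0,\qquad \sum_b p(b)\leq(k_0+jq)\ScC(a)+\rho .
\]
Its coefficients are integers. It has an integer solution with a given $j$ exactly when
$r_a(k_0+jq)=\rho$. Each $y$-column has norm at most $\sqrt7$. The $j$-column and the
right-hand side have $\bigO(nm)$ entries, each of size $\bigO(qnm)$. Hence all
subdeterminants are at most $2^{\bigO(nm)}$, and so $\rho$ is reached at some
$j\leq2^{\bigO(nm)}$. This proves the second claim.
\end{proof}

\begin{thm}\label{thm:necessary}
Every clone sequence is eventually periodic. If the profile is absurd, then
$W_k\neq W_1$ for some $k\leq2^{\bigO(nm)}$. If $\eta=0$, then there is a $Q$ such that
$W_k=W_\infty$ for every multiple $k$ of $Q$.
\end{thm}
\begin{proof}
For alternatives $a,b$, put $q=q_aq_b$ and
\[
\delta_{ab}(k)=\ScD[\profile^k](a)-\ScD[\profile^k](b)
=k\bigl(\ScC(a)-\ScC(b)\bigr)+r_a(k)-r_b(k).
\]
If the two DC scores are equal, then $\delta_{ab}$ has period $q$ from
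$\max(T_a,T_b)$ onwards. Otherwise they differ by at least $1/q$, and the sign of
$\delta_{ab}(k)$ is constant for $k>q^2nm$. So every value taken by this sign is taken
at some $k\leq2^{\bigO(nm)}$, and the sign is eventually periodic. The signs determine
$W_k$, which gives the first claim.

For the second, fix $a\in W_1$. Then $W_k=W_1$ if and only if $\delta_{ab}(k)$ and
$\delta_{ab}(1)$ have the same sign for every $b$. If this fails for some $k$ and $b$,
then it fails for the same $b$ at some $k\leq2^{\bigO(nm)}$.

Finally, let $\eta=0$ and $Q=\prod_aq_a$. At multiples of $Q$ the winners are exactly
the DC winners. We have just seen that any other alternative wins only finitely often.
\end{proof}

\section{Three Agents}

We call an alternative \textbf{dominated} if some other alternative is above it in every
vote. This does not depend on $k$. The next lemma is the familiar Pareto property of the
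rule.

\begin{lem}
A dominated alternative does not belong to any $W_k$.
\end{lem}
\begin{proof}
Say $a'$ dominates $a$, and take an optimal solution for $a$. In each vote of
$\profile^k$, move $a'$ instead of $a$, past those alternatives above $a'$ that $a$
passed. Then $a'$ ends above $a$, and above everything that $a$ would have ended above.
This uses fewer swaps, because $a$ had to pass $a'$ at least once.
\end{proof}

\begin{thm}\label{thm:three}
A profile with $n\leq3$ is absurd if and only if $W_3\neq W_1$, which can be tested in
polynomial time. Its clone sequence is eventually periodic with period dividing $4$.
\end{thm}
\begin{proof}
We need only compare undominated alternatives $a$. If $n\leq2$, then
\eqref{eq:demand} either is vacuous or says that $p(b)\geq\eta$. The score of $a$ is
then independent of $k$.

Let $n=3$. The constraints that matter have $c(b)=2$. They read
$y_s(b)+y_t(b)\geq d$, where $s,t$ are the two votes ranking $b$ above $a$ and
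$d=\ceil{(k+\eta)/2}\leq k$. No variable needs to exceed $d$, so the score is a function
$\tau_a(d)$ of $d$ alone. We claim that
\[
\tau_a(d)=\floor{d/2}\tau_a(2)+(d\bmod2)\,\tau_a(1).
\]
Adding solutions gives ``$\leq$''. For ``$\geq$'' we use the usual argument for the
half-integrality of vertex cover. Write an optimal solution as
$y=\sum_{j=1}^dy^{(j)}$, where $y^{(j)}=[y\geq j]$. Each $y^{(j)}$ is monotone as in
\eqref{eq:chain}. If $y_s(b)+y_t(b)\geq d$, then for every $j$ we have $y_s(b)\geq j$ or
$y_t(b)\geq d+1-j$, and likewise with $s$ and $t$ exchanged. So $y^{(j)}+y^{(d+1-j)}$ is
a solution for demand $2$. When $d$ is odd, the unpaired term $y^{((d+1)/2)}$ is a
solution for demand $1$. This proves the claim.

The minimisers of $\tau_a(1)$ form $W_1$, and those of $\tau_a(2)$ form $W_3$. If these
sets agree, then by the claim every $W_k$ equals them. They can be found by trying all
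ways of raising each alternative in at most nine votes. For large $d$, the claim also
shows that the winners depend only on $d\bmod2$, and hence only on $k\bmod4$.
\end{proof}

\section{Four Agents}

With four agents, \eqref{eq:demand} requires $p(b)\geq k+\eta$ if $c(b)=3$, and
$p(b)\geq\eta$ if $c(b)=2$. It is vacuous if $c(b)\leq1$. We will use the constraints
with three terms to do arithmetic.

\begin{defn}
A \textbf{chain programme} $\Pi$ has integer variables
$x_0\geq x_1\geq\cdots\geq x_N=0$, where $N\geq1$. It has a finite list of constraints,
which may be repeated. Each constraint is an equation $x_i+x_j=x_l$, or an inequality of
one of the forms
\[
x_i+x_j\geq x_l,\qquad x_i+\eta\geq x_l .
\]
The \textbf{cost} of a solution is the sum of the slacks of the listed inequalities. For
$K\geq0$, let $\val_\Pi(K)$ be the least cost of a solution with $x_0=K$, or $\infty$ if
there is none.
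\end{defn}

Let $A$ be a finite non-empty set, let $\Pi_a$ be a chain programme for each $a\in A$,
and let $M$ be a positive integer. We will build a profile in which the score of $a$
follows $\val_{\Pi_a}$ whenever that value is below $M$.

We first replace each equation by $M$ copies of the corresponding inequality. This does
not change $\min(M,\val_{\Pi_a})$. We then insert unconstrained variables and copies of
$x_N+x_N\geq x_N$, so that all the programmes have the same $N$ and the same number $R$
of inequalities.

\subsection{The Profile}

Each $a\in A$ is an alternative, and has the following private alternatives. We omit the
subscript $a$ from their names.
\begin{itemize}
\item There is one alternative for each inequality of $\Pi_a$. That of
$x_i+x_j\geq x_l$ belongs to sets $C^1_i$, $C^2_l$ and $C^3_j$. That of
$x_i+\eta\geq x_l$ belongs to sets $C^1_i$, $C^2_l$ and $C^4$.
\item For $0\leq i\leq N$ there are sets $G_i$ and $H_i$ of size $M$, and single
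alternatives $g_i$ and $h_i$. Put $G=\bigcup_i(G_i\cup\{g_i\})$ and
$H=\bigcup_i(H_i\cup\{h_i\})$. These will force three votes to agree on the value of
each $x_i$.
\item There are sets $F_1,F_2,F_4$ of size $M$, a single alternative $f$, and a set $F_3$
of size $M+|A|E$, where $E=1+R+2(N+1)(M+1)+M$.
\end{itemize}
The following lists run \emph{upwards}, from worse to better. The order within a set is
arbitrary. Define the levels
\[
L^1_i=(G_i,C^1_i,g_i),\qquad
L^2_i=(G_i,H_i,C^2_i,g_i,h_i),\qquad
L^3_i=(H_i,C^3_i,h_i),
\]
and the blocks
\begin{align*}
B^1_a&=(a,\ L^1_0,\ldots,L^1_N,\ F_1,\ H),\\
B^2_a&=(a,\ L^2_N,\ldots,L^2_1,\ F_2,\ L^2_0),\\
B^3_a&=(a,\ L^3_0,\ldots,L^3_{N-1},\ F_3,\ L^3_N,\ G,\ F_1,\ F_2,\ F_4,\ f),\\
B^4_a&=(a,\ F_4,\ C^4,\ f).
\end{align*}
Note that $B^1_a$ and $B^2_a$ each have $E$ members.

The \textbf{core} of vote $t$ consists of the blocks $B^t_a$, $a\in A$. They appear in
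one fixed order of $A$ for $t=1,3$, and in the reverse order for $t=2,4$. We add an
alternative $e_1$ at the top of cores $1$ and $3$, and an alternative $e_2$ at the top of
cores $2$ and $3$ (in core $3$, in either order).

Let $S$ be the number of alternatives introduced so far. Add five sets
$Y_1,Y_2,Y_3,Y_4,Z$, each of size $D=4S+1$. From best to worst, the votes are
\[
\begin{array}{cl}
1:&Y_1\succ Z\succ\text{core }1\succ Y_2\succ Y_3\succ Y_4\succ\text{the rest},\\
2:&Y_2\succ Z\succ\text{core }2\succ Y_3\succ Y_4\succ Y_1\succ\text{the rest},\\
3:&Y_3\succ\text{core }3\succ Y_4\succ Y_1\succ Y_2\succ Z\succ\text{the rest},\\
4:&Y_4\succ\text{core }4\succ Y_1\succ Y_2\succ Y_3\succ Z\succ\text{the rest}.
\end{array}
\]
This profile $\profile$ has $\bigO(|A|^2(R+NM))$ alternatives.

\subsection{The Scores}

\begin{lem}\label{lem:outsiders}
For every $k$ we have $W_k\subseteq A$.
\end{lem}
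\begin{proof}
Let $a\in A$. Raise $a$ to the top of the core in all $4k$ votes and, if $\eta=1$, past
$Z$ in one copy of vote $2$. This satisfies \eqref{eq:demand}, so the score of $a$ is at
most $4kS+\eta D<(k+\eta)D$.

Every alternative outside $A$ lies below all members of some set of size $D$ in three
votes, and so has score at least $(k+\eta)D$. For members of $Y_t$ the set is $Y_{t-1}$,
with indices modulo $4$. For members of $Z$ it is $Y_1$. For members of the sets
$F_4\cup\{f\}$, which are missing from cores $1$ and $2$, it is $Y_3$. Every other
alternative outside $A$ is missing from core $3$ or from core $4$, and for these the set
is $Z$.
\end{proof}

Now fix $a\in A$ and $k\geq1$. We call the other members of $A$, and their private
alternatives, \textbf{foreign}. We give each $b\neq a$ a \textbf{quota} as follows, where
the private alternatives named are those of $a$.
\[
\begin{array}{l|l|l}
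b&\text{votes with $b$ above $a$}&\text{quota}\\\hline
G,\ H,\ \text{inequalities }x_i+x_j\geq x_l&1,2,3&k+\eta\\
\text{inequalities }x_i+\eta\geq x_l&1,2,4&k+\eta\\
F_1,\ e_1&1,3&\eta\\
F_2,\ e_2&2,3&\eta\\
F_4,\ f&3,4&\eta\\
Z&1,2&\eta\\
F_3,\ Y_1,\ldots,Y_4&\text{one vote}&0\\
\text{foreign, above $a$ in vote $1$ or $2$}&\text{within }\{1,3\}\text{ or within }\{2,4\}&\eta\\
\text{other foreign}&\text{at most one vote}&0
\end{array}
\]
For an alternative that is not foreign, \eqref{eq:demand} says exactly that $p(b)$ is at
least the quota. For a foreign one, meeting the quota is sufficient for
\eqref{eq:demand}. Exactly $(|A|-1)E$ foreign alternatives are above $a$ in vote $1$ or
$2$. Hence the quotas sum to $\lambda k+\mu\eta$, for integers $\lambda,\mu$ that depend on
neither $a$ nor $k$. The \textbf{excess} of a solution $y$ of
\eqref{eq:chain}--\eqref{eq:demand} is $\sum_bp(b)-\lambda k-\mu\eta$.

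\begin{lem}\label{lem:complete}
Every solution $x$ of $\Pi_a$ with $x_0=k-\eta$ gives a solution $y$ whose excess is the
cost of $x$.
\end{lem}
\begin{proof}
Define $y$ as follows, with all other values $0$.
\begin{itemize}
\item Let $y_1=x_i+\eta$ on $L^1_i$, and $y_1=\eta$ on the rest of core $1$ above $a$.
\item Let $y_2=k-x_i$ on $L^2_i$, and $y_2=\eta$ on the rest of core $2$ above $a$ and on
$Z$.
\item Let $y_3=x_i$ on $L^3_i$.
\item Let $y_4=\eta$ on $B^4_a\setminus\{a\}$.
\end{itemize}
As $x_0=k-\eta$ and $x_N=0$, this satisfies \eqref{eq:chain}. The alternative of
$x_i+x_j\geq x_l$ is passed $k+\eta+(x_i+x_j-x_l)$ times. That of $x_i+\eta\geq x_l$ is
passed $k+\eta+(x_i+\eta-x_l)$ times. Every other alternative meets its quota exactly.
\end{proof}

\begin{lem}\label{lem:sound}
Every solution $y$ with excess less than $M$ gives a solution $x$ of $\Pi_a$ with
$x_0=k-\eta$, whose cost is at most the excess of $y$.
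\end{lem}
\begin{proof}
Only foreign alternatives can fall short of their quotas, and by at most $(|A|-1)E$ in
total. If $a$ passed all of $F_3$ in some copy of vote $3$, the excess would therefore be
at least $M$. So $y_3=0$ on everything above $F_3$.

It follows that $y_1(e_1)$, $y_2(e_2)$ and $y_4(f)$ are all at least $\eta$. By
\eqref{eq:chain}, $y_1\geq\eta$ and $y_2\geq\eta$ throughout cores $1$ and $2$ above $a$,
and $y_4\geq\eta$ on $B^4_a\setminus\{a\}$. In particular, the foreign alternatives also
meet their quotas.

Since no alternative falls short and the excess is less than $M$, each of the sets
$F_1,F_2,F_4,G_i,H_i$ has a member that meets its quota exactly. For $t=1,2,4$, such a
member of $F_t$ has $y_t=\eta$. Hence
\[
y_1=\eta\text{ on }H,\qquad y_2=\eta\text{ on }L^2_0,\qquad y_4=\eta\text{ on }C^4 .
\]

Let $g\in G_i$ and $h\in H_i$ meet their quotas exactly. As $y_3=0$ on $G$ and $y_1=\eta$
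on $H$, we have
\begin{align*}
y_1(g)+y_2(g)&=k+\eta\leq y_1(g_i)+y_2(g_i),\\
y_2(h)+y_3(h)&=k\leq y_2(h_i)+y_3(h_i).
\end{align*}
But $g_i$ is above $g$ in votes $1$ and $2$, and $h_i$ is above $h$ in votes $2$ and $3$.
So \eqref{eq:chain} forces $y_t(g)=y_t(g_i)$ for $t=1,2$, and $y_t(h)=y_t(h_i)$ for
$t=2,3$. In vote $2$, both $g$ and $h$ lie below both $g_i$ and $h_i$. Thus these four
alternatives have the same value of $y_2$, which we call $k-x_i$. Then
$y_1(g)=y_1(g_i)=x_i+\eta$ and $y_3(h)=y_3(h_i)=x_i$. Each set $C^t_i$ lies between two
alternatives with equal values, so
\[
y_1=x_i+\eta\text{ on }C^1_i,\qquad y_2=k-x_i\text{ on }C^2_i,\qquad
y_3=x_i\text{ on }C^3_i .
\]
The numbers $x_i=y_3(h_i)$ are non-increasing in $i$. We have $x_N=0$ because $L^3_N$ is
above $F_3$, and $x_0=k-\eta$ because $y_2=\eta$ on $L^2_0$. Finally, the alternative of
each inequality exceeds its quota by exactly the slack of that inequality at $x$. So these
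slacks are non-negative, and their sum is at most the excess.
\end{proof}

\begin{thm}\label{thm:simulate}
Given chain programmes $\Pi_a$, $a\in A$, and a positive integer $M$, we can construct a
four-agent profile with the following property. Whenever
$\min_{a\in A}\val_{\Pi_a}(k-\eta)<M$, the set $W_k$ consists of the $a\in A$ that attain
this minimum. The construction takes time polynomial in $M$ and the total size of the
programmes.
\end{thm}
\begin{proof}
By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, for every $a\in A$ we have
\[
\min\bigl(M,\ \ScD[\profile^k](a)-\lambda k-\mu\eta\bigr)
=\min\bigl(M,\ \val_{\Pi_a}(k-\eta)\bigr).
\]
By Lemma~\ref{lem:outsiders}, no other alternative wins.
\end{proof}

\section{The Possible Clone Sequences}

We first show that chain programmes can solve change-making problems. Let $Q\geq2$, and
let $\kappa(j)$ be a non-negative integer for each $0\leq j<2Q$.

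\begin{lem}\label{lem:coins}
There is a chain programme whose value at $K$ is the least cost of paying exactly $K$ with
any number of coins of sizes $1,\ldots,2Q-1$, where a coin of size $j$ costs $\kappa(j)$.
\end{lem}
\begin{proof}
Use the chain
\[
\sigma_{2Q-1}\geq\cdots\geq\sigma_2\geq s_1\geq s_2\geq\cdots\geq s_{2Q}=0,
\]
and write $\sigma_1$ for $s_1$. Include the equations $\sigma_{j-1}+s_j=\sigma_j$ for
$2\leq j<2Q$. For $1\leq j<2Q$, include $\kappa(j)$ copies of $s_j+s_{2Q}\geq s_{j+1}$. Put
$z_j=s_j-s_{j+1}$. The solutions correspond bijectively to non-negative integer vectors
$z$, with $K=\sum_js_j=\sum_jjz_j$ and cost $\sum_j\kappa(j)z_j$.
\end{proof}

\begin{lem}\label{lem:onecoin}
If $\eta=1$ and $\kappa(0)\geq1$, there is a chain programme whose value at $K$ is
\[
\min\{\kappa(j):\ 0\leq j<2Q,\ j\leq K,\ j\equiv K\ (\mathrm{mod}\ Q)\}.
\]
\end{lem}
\begin{proof}
We modify the previous programme. Insert a variable $v$ between $\sigma_2$ and $s_1$, and a
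variable $u$ between $s_Q$ and $s_{Q+1}$. Add the equation $s_1+u=v$, and $\kappa(0)$ copies
of $s_Q+\eta\geq v$. Replace the $\kappa(Q)$ inequalities for $j=Q$ by $\kappa(Q)$ copies of
$u+s_{2Q}\geq s_{Q+1}$.

Put $z_0=s_Q+1-v$, $z_Q=u-s_{Q+1}$ and $w=s_Q-u$, and leave the other $z_j$ as before. In
any solution these numbers are non-negative, and
\[
\sum_{j=0}^{2Q-1}z_j=1,\qquad K=Qw+\sum_jjz_j,\qquad\text{cost}=\sum_j\kappa(j)z_j .
\]
So the cost is $\kappa(j)$ for some $j$ with $K=Qw+j$. Conversely, given such $w\geq0$ and
$j$, take $s_i=w[i\leq Q]+[i\leq j]$ and $u=[j\geq Q]$. Define the $\sigma_i$ and $v$ by
their equations. Since $0\leq u\leq s_2$, we have $\sigma_2\geq v\geq s_1$, and this is a
solution of cost $\kappa(j)$.
\end{proof}

\begin{thm}\label{thm:char}
Let $W_1,W_2,\ldots$ be non-empty subsets of a finite set $A$. The following are equivalent.
\begin{enumerate}
\item The sequence is the clone sequence of a profile whose alternatives include $A$.
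\item It is the clone sequence of such a profile with four agents.
\item It is eventually periodic and, if $\eta=0$, there is a $Q$ such that $W_k=W_\infty$
for every multiple $k$ of $Q$.
\end{enumerate}
\end{thm}
\begin{proof}
Clearly (2) implies (1), and (1) implies (3) by Theorem~\ref{thm:necessary}. Assume (3). By
passing to a large multiple, we can choose $Q\geq2$ such that $W_{k+Q}=W_k$ for all
$k\geq Q$ and, if $\eta=0$, also $W_Q=W_\infty$. We apply Theorem~\ref{thm:simulate} with
$M=5$.

Say $\eta=1$. Let $\Pi_a$ be the programme of Lemma~\ref{lem:onecoin} with
\[
\kappa(j)=2[j<Q]+[a\notin W_{j+1}].
\]
For $K<Q$ the only admissible $j$ is $K$. For $K\geq Q$ the best $j$ is the one with
$Q\leq j<2Q$, and then $W_{j+1}=W_{K+1}$. So
$\val_{\Pi_a}(k-1)=2[k\leq Q]+[a\notin W_k]$, whose minimisers form $W_k$.

Say $\eta=0$. Let $\Pi_a$ be the programme of Lemma~\ref{lem:coins} with
\[
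\kappa(j)=\begin{cases}
4+[a\notin W_j]&\text{if }j<Q,\\
3\,[a\notin W_Q]&\text{if }j=Q,\\
2+[a\notin W_j]&\text{if }Q<j<2Q.
\end{cases}
\]
For $k<Q$ a single coin is best, so $\val_{\Pi_a}(k)=4+[a\notin W_k]$.

Now let $k\geq Q$. By periodicity, $W_j\subseteq W_\infty=W_Q$ for all $j\geq Q$. If
$a\notin W_Q$, then every coin costs at least $3$, so $\val_{\Pi_a}(k)\geq3$. If
$a\in W_Q$, then coins of size $Q$ are free, and the value is $0$ when $Q$ divides $k$.
Otherwise we can use free coins and one coin of size $j\equiv k\pmod Q$ with $Q<j<2Q$, at
cost $2+[a\notin W_k]$. Any other payment uses a coin smaller than $Q$, or two coins that
are not free, and costs at least $4$. In every case the minimum value is below $5$, and is
attained exactly on $W_k$.
\end{proof}

\begin{cor}
Under the traditional rule, every eventually periodic sequence of unique winners occurs.
Under the Condorcet-tie version, a sequence of unique winners occurs if and only if it is
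eventually constant.
\end{cor}

The bound on the first change in Theorem~\ref{thm:necessary} has the right order for four
agents.

\begin{thm}\label{thm:late}
For every $\ell\geq1$ there is a four-agent profile with $\bigO(\ell)$ alternatives for
which the least $k$ with $W_k\neq W_1$ is $2^\ell+\eta$. Hence, over absurd profiles with
four agents and at most $m$ alternatives, the largest value of this least $k$ is
$2^{\Theta(m)}$.
\end{thm}
\begin{proof}
Take $A=\{a,b\}$ and $M=1$. Let $\Pi_a$ have no constraints, so that its value is always
$0$. Let $\Pi_b$ have $N=\ell+1$ and the equations $x_i+x_i=x_{i-1}$ for $1\leq i\leq\ell$.
If $\eta=1$, add $x_N+\eta\geq x_\ell$, whose slack is $1-x_\ell$. In both cases the least
$k\geq1$ with $\val_{\Pi_b}(k-\eta)=0$ is $2^\ell+\eta$. The winner set is $\{a\}$ before
this point and $\{a,b\}$ at it. As $R$ and $N$ are $\bigO(\ell)$, so is the number of
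alternatives. The upper bound is Theorem~\ref{thm:necessary}.
\end{proof}

\section{Recognising Absurd Profiles}

It is $\Pi_2^p$-complete to decide whether a 3-CNF formula can be satisfied, for every
assignment to its universal variables, by a choice of the remaining variables
\citep{st76,wr76}. We rewrite such a formula using the standard reduction to one-in-three
satisfiability \citep[cf.][]{sc78}. For each variable $X$, add an existential variable
$\bar X$ and the condition $X+\bar X=1$. Replace each clause $\alpha\vee\beta\vee\gamma$ by
\[
\bar\alpha+v_1+v_2=1,\qquad\beta+v_2+v_3=1,\qquad\bar\gamma+v_3+v_4=1,
\]
where $v_1,\ldots,v_4$ are new existential variables. These conditions have a $0/1$ solution
exactly when the clause is true.

Number the four new variables of each clause consecutively, and add one unused universal
variable. We obtain a sentence $\Phi$ with Boolean variables $X_1,\ldots,X_\nu$. The
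variables $X_1,\ldots,X_\ell$ are universal, the rest are existential, and $X_1$ occurs in no
condition. Every condition has the form
\[
X_i+X_j=1\qquad\text{or}\qquad X_i+X_{i+1}+X_j=1 .
\]

Put $J=6\nu$. We define two programmes on the chain
\[
w_0\geq w_1'\geq w_1\geq\cdots\geq w_\ell'\geq w_\ell\geq
U_J\geq V_{J-1}\geq U_{J-1}\geq\cdots\geq V_0\geq U_0=0 .
\]
Both contain the equations
\[
U_{s-1}+U_1=U_s\quad(2\leq s\leq J),\qquad w_i+V_{2i-1}=w_i'\quad(1\leq i\leq\ell),
\]
and, for $1\leq i\leq\ell$, both contain $J+2$ copies of
\begin{equation}\label{eq:halve}
w_i+w_i'\geq w_{i-1}.
\end{equation}
In any solution, with $u=U_1$, we have $U_s=su$ and $V_s=su+\xi_s$ for some $\xi_s$ with
$0\leq\xi_s\leq u$. We think of $\xi_{2i-1}$ as $X_i$ scaled by $u$. The inequalities
\eqref{eq:halve} will read the universal variables from the binary digits of $K$.

The programme $\Pi_a$ also contains the following equations.
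\begin{itemize}
\item For each condition $X_i+X_j=1$, it contains $V_{2i-1}+V_{2j-1}=U_{2i+2j-1}$. This says
that $\xi_{2i-1}+\xi_{2j-1}=u$.
\item For each condition $X_i+X_{i+1}+X_j=1$, it contains $V_{2i-1}+V_{2i+1}=V_{4i}$ and
$V_{4i}+V_{2j-1}=U_{4i+2j}$. These say that $\xi_{4i}=\xi_{2i-1}+\xi_{2i+1}$ and
$\xi_{4i}+\xi_{2j-1}=u$.
\end{itemize}
The programme $\Pi_b$ instead contains the single extra inequality $w_\ell+\eta\geq U_0$.

Taking $u=0$ and $w_i=w_i'=\ceil{w_{i-1}/2}$ solves both programmes for every $K$, and shows
that $\val_{\Pi_a}(K)\leq(J+2)\ell$. Let $\profile$ be the profile given by
Theorem~\ref{thm:simulate} for $A=\{a,b\}$ and $M=(J+2)\ell+1$. It has polynomial size. For
every $k$, its winners are determined by comparing the two values at $K=k-\eta$.

\begin{lem}\label{lem:true}
We have $W_1=\{a\}$. If $\Phi$ is true, then $W_k=\{a\}$ for all $k$.
\end{lem}
\begin{proof}
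Take an optimal solution of $\Pi_b$ with $w_0=k-\eta$. Its extra inequality has slack at
least $1$. This is clear if $\eta=1$. If $\eta=0$, then $w_\ell=0$ would give $u=0$ and
$w_{i-1}\leq2w_i$ for all $i$, and so $k=0$. It therefore suffices to satisfy the equations
of $\Pi_a$ without changing $u$ or any $w_i$ or $w_i'$.

If $k=1$, then $Ju\leq1$. So $u=0$, and the equations already hold.

Now let $\Phi$ be true. The vector $(\xi_1,\xi_3,\ldots,\xi_{2\ell-1})$ has entries in
$\{0,\ldots,u\}$, so it is a sum of $u$ Boolean vectors. Extend each of these to an
assignment satisfying all the conditions, and let $(\zeta_1,\ldots,\zeta_\nu)$ be the sum of
the extensions. Set $\xi_{2i-1}=\zeta_i$ for all $i$, which changes nothing for $i\leq\ell$.
Set $\xi_{4i}=\zeta_i+\zeta_{i+1}$ for each condition $X_i+X_{i+1}+X_j=1$. All these values
lie between $0$ and $u$, so the chain order is preserved, and the equations of $\Pi_a$ hold.
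\end{proof}

\begin{lem}\label{lem:false}
Suppose that the assignment $X^*_1,\ldots,X^*_\ell$ has no satisfying extension, where
without loss of generality $X^*_1=0$. Then $W_{K+\eta}=\{b\}$ for
\[
K=2^\ell J+\sum_{i=1}^\ell2^{i-1}(2i-1+X^*_i).
\]
\end{lem}
\begin{proof}
In $\Pi_b$, take $u=1$, $\xi_{2i-1}=X^*_i$ for $i\leq\ell$, and all other $\xi_s=0$. Take
$w_\ell=J$, and make each inequality \eqref{eq:halve} tight. This gives $w_0=K$ and cost
$J+\eta<J+2$.

Suppose that $\Pi_a$ has a solution with $w_0=K$ and cost less than $J+2$. Then each
inequality \eqref{eq:halve} is tight, so
\[
K=2^\ell w_\ell+\sum_{i=1}^\ell2^{i-1}\bigl((2i-1)u+\xi_{2i-1}\bigr),\qquad w_\ell\geq Ju .
\]
As $K$ is odd, $u\neq0$. If $u\geq2$, the right-hand side exceeds $K$, because
$X_i^*\leq2i-1$. So $u=1$, and every $\xi_s$ is $0$ or $1$. Reducing modulo $2^\ell$ now
gives $\xi_{2i-1}=X^*_i$ for all $i\leq\ell$. The equations of $\Pi_a$ then say that
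$(\xi_{2i-1})_{i\leq\nu}$ is a satisfying extension of $X^*$, which is a contradiction.
\end{proof}

\begin{thm}\label{thm:hard}
Deciding whether a profile is absurd is $\Sigma_2^p$-complete. It remains $\Sigma_2^p$-hard
for four agents, even if we are promised that either the same alternative is the unique
winner of every $\profile^k$, or $\profile$ and some $\profile^k$ have different unique
winners.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:necessary}, we can guess a suitable $k$ with $\bigO(nm)$ bits. The ILP
\eqref{eq:chain}--\eqref{eq:demand} then has polynomial size. So we can compute $W_1$ and
$W_k$ by binary search with an NP oracle, and the problem is in $\Sigma_2^p$. By
Lemmas~\ref{lem:true} and~\ref{lem:false}, the profile constructed above satisfies the
promise, and is absurd exactly when $\Phi$ is false.
\end{proof}

\begin{cor}
Deciding whether an alternative is a Dodgson winner is NP-hard for profiles with only four
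distinct votes, even when the votes are listed one by one.
\end{cor}
\begin{proof}
Start from a formula with no universal variables, so that $\ell=1$. Let $k=2J+1+\eta$. Then
$\profile^k$ has polynomial size. By the two lemmas, $a$ wins in $\profile^k$ exactly when
the formula is satisfiable.
\end{proof}

\section{Conclusion}

The DC rule describes a heavily cloned electorate, and it is easy to compute. We have found
that the passage to this limit can be very irregular. If extra losing alternatives are
allowed, eventual periodicity is the only law that the traditional Dodgson winners obey as
the electorate is cloned. The Condorcet-tie version obeys just one more, which comes from
its agreement with DC at sufficiently divisible $k$. Thus the choice between defeating and
tying, which does not affect the convergence results of \citet{Da08}, does affect which
absurdities are possible.

One might hope to keep Dodgson's rule and check, election by election, that scaling the
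electorate would not alter the result. With three agents it is enough to try one tripling.
With four agents the first change may need exponentially many clones. Moreover, unless the
polynomial hierarchy collapses, no polynomial-time algorithm can perform the check even with
an NP oracle. This adds to the case for using a rule, such as DC, that is homogeneous by
definition.

Our constructions use many alternatives, and this cannot be avoided in general, as the first
change occurs by $k=2^{\bigO(nm)}$. We do not know which clone sequences occur for a given
small number of alternatives. Nor do we know whether Young's rule, which is also not
homogeneous, admits a similar characterisation.

\end{document}
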